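# Multiple Instance Learning for Soft Bags at Nearly the Supervised Rate via Exchange Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many labeled soft bags are needed to learn an *instance* classifier. Each bag has $N$ instances, drawn independently from two sources given their hidden labels, and is positive when at least $\mu$ of them are positive. The sources, the threshold and the distribution of bag compositions are unknown. If a class of VC dimension $d$ separates the sources, we prove that $m$ bags of each label yield balanced instance error $O(d\log(2Nm)/m)$. Up to a logarithm, a labeled soft bag is therefore worth a labeled instance, even when positive and negative bags differ by a single positive instance. A noisy annotator who favors bags with more positive instances costs a factor $1/\gamma^2$, where $(1+\gamma)/2$ is the area under the ROC curve of the true count. For linear separators, both rates are optimal up to the logarithm. We also give an excess-error bound for overlapping sources. The learner behind these bounds need not be computationally efficient. For noiseless labels and $\theta\le\mu/N\le1/3$, with $\theta>0$ fixed, a second learner handles linearly separable, finite-precision instances in polynomial time, from a number of bags independent of $N$.

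## 1. Introduction

In multiple instance learning (MIL) [6], labels are attached to bags of instances, such as the patches of an image. Li and Vasconcelos [9] observed that annotators report a concept when it is predominant, so that negative bags contain positive instances too. In their *soft bag* model, the number of positive instances has an arbitrary distribution, and a bag is positive when this number reaches a threshold $\mu$.

They asked when such data can match full supervision. Their answer concerns a separator that is already known. A weighted representation of the top instances recovers the supervised margin if an oracle supplies the instance labels that determine the weights. This leaves the learning question open: *without an oracle, how many labeled soft bags does it take to replace a labeled instance?*

Each of the two natural approaches has a bad case. The first is to train an accurate bag classifier. But if positive bags have far more positive instances than negative bags, a poor instance classifier already separates large bags almost perfectly. The second is to give each instance the label of its bag and treat the result as noisy data. But if the bags contain $N/2$ and $N/2-1$ positive instances, a difference of bag sums has a signal of order 1 and a noise of order $\sqrt N$. The number of bags required then grows linearly in $N$.

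We show that a logarithmic factor suffices for *every* distribution of compositions. The construction starts from any count-based bag classifier that ranks bags better than chance. It weights each instance by considering exchanges with the instances of another bag. The weighted sum is an exactly unbiased measure of instance accuracy, up to a positive scale, and a small correction to the weights keeps its noise from growing with $N$. We complement this result with a lower bound for every $N$ and $\mu$, and with a polynomial-time algorithm for thresholds that are a constant fraction, at most one third, of the bag.

## 2. Related Works

Threshold-based MIL was proposed in [15], and we use the generative formulation of [9]. For $\mu=1$ and identically distributed, independent instances, [3] reduced MIL to learning with label noise. For arbitrary bags, [11] bounded the VC dimension of the induced *bag* classifiers by $O(d\log N)$, and explicitly set aside the learning of instance labels. Our first stage uses their counting argument.

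Mutual contamination models, as in [12], do give instance-level guarantees. If the mean numbers of positive instances in the two kinds of bags differ by $\Delta$, the resulting bounds on the number of bags carry a factor $N/\Delta^2$. For soft bags this can be $N$. In the separable case, we replace this worst-case factor by a logarithm.

In learning from label proportions, [5] obtains fast rates with logarithmic dependence on $N$, but observes the exact count and requires i.i.d. instances. We observe one bit and allow arbitrary compositions. For Gaussian instances and known counts, [4] learns halfspaces efficiently from within-bag covariances, with bounds that grow as $N^8$ for general Gaussians. The second-moment statistic of Section 5.3 builds on that idea. Learning from comparisons between bag proportions was proposed in [7].

Our weights solve a Stein equation [13] for the hypergeometric distribution, in the generator form of [1]. We also use offset symmetrization [10], Assouad's method [16], and the guessing of unknown noise parameters from [8]. To our knowledge, the use of a Stein equation to turn bag accuracy into instance supervision is new, as are the resulting guarantees.

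## 3. Definitions

Let $P_1$ and $P_0$ be the positive and negative sources on $\mathcal X$. All bags have the same size $N$.

**Definition 1.** *A soft bag has hidden labels $z_1,\dots,z_N\in\{0,1\}$ with an arbitrary joint distribution. Given these labels, its instances are independent, with $x_i\sim P_{z_i}$. A training pair consists of independent soft bags $B$ (positive) and $B'$ (negative), whose numbers of positive instances are denoted $n$ and $n'$.*

The learner receives i.i.d. training pairs and never sees hidden labels. These labels may be dependent, as they are for neighboring image patches.

**Definition 2.** *The problem is monotone if $\Pr(n\ge t)\ge\Pr(n'\ge t)$ for all $t$. Its label advantage is*
$$\gamma^*=\Pr(n>n')-\Pr(n<n').$$
*It is a $\mu$-threshold problem if $n\ge\mu>n'$ almost surely.*

Threshold problems, the setting of [9], are monotone and have $\gamma^*=1$. More generally, a problem is monotone whenever the probability of a positive annotation is non-decreasing in the count. This covers flipped labels and annotators with different thresholds. All problems below are monotone.

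**Definition 3.** *Let $\nu(f)=P_1f-P_0f$, where $Pf$ denotes expectation. The balanced error of $h:\mathcal X\to\{0,1\}$ is*
$$\operatorname{err}(h)=P_1(h=0)+P_0(h=1)=1-\nu(h).$$
*The problem is separable by a class $\mathcal H$ if $\operatorname{err}(h^*)=0$ for some $h^*\in\mathcal H$.*

Throughout, $\mathcal H$ has VC dimension $d\ge1$ and satisfies the usual measurability conditions. The symbols $c$, $C$ and $\lesssim$ involve absolute constants only.

## 4. Learnability of Soft Bags via Exchange Weights

### 4.1. Weighting Functions

For a classifier $g$, let $K$ and $K'$ count the instances that $g$ accepts in $B$ and $B'$. Put
$$J=K-K',\qquad S=K+K',\qquad M=\min(S,2N-S).$$
A *pilot* is a classifier $g$ together with a comparison $\phi:\{0,\dots,N\}^2\to[-1,1]$ that is antisymmetric and non-decreasing in its first argument. Its *advantage* is $\gamma=\mathbb E\,\phi(K,K')$.

One comparison is $\operatorname{sign}(K-K')$. Another is $[\min(k,K)-\min(k,K')]/k$, whose advantage is the expected top-$k$ separability of [9] for the binary score $g$.

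Define a symmetric table $w$ on $\{0,\dots,N-1\}^2$ by the recursion
$$(a+1)(N-b)\,w(a,b)=\phi(a+1,b)+(N-a-1)\,b\;w(a+1,b-1),\qquad a\ge b,\tag{1}$$
where the last term is omitted if its coefficient is zero. For $x_i\in B$ and $x'_j\in B'$, let $a_i=K-g(x_i)$ and $b_j=K'-g(x'_j)$ be the counts with these two instances left out. The *exchange statistic* is
$$T(h)=\sum_{i,j=1}^N w(a_i,b_j)\,\big(h(x_i)-h(x'_j)\big).\tag{2}$$
Collecting terms gives $T(h)=\sum_i\omega_ih(x_i)$, where $i$ now ranges over all $2N$ instances of the pair. We call the $\omega_i$ *exchange weights*. They depend only on the outputs of the pilot.

**Theorem 1** (Exchange weights)**.** *For any sources and any pilot:*

1. *$T(g)=\phi(K,K')$ and $\sum_i\omega_i=0$.*
2. *$|\omega_i|\le 21/(\sqrt{1+M}+|J|)$.*
3. *If $\gamma>0$, then $\nu(g)>0$ and every classifier $h$ satisfies*
$$\mathbb E\,T(h)=\frac{\gamma}{\nu(g)}\,\big(1-\operatorname{err}(h)\big).\tag{3}$$

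Proofs of all theorems are in the supplementary material.

Leaving the two instances out makes $\mathbb E\,T(h)$ proportional to $1-\operatorname{err}(h)$. Equation (1) then forces the constant of proportionality to be at least $\gamma$, whatever the compositions are. When $M$ is of order $N$, the second statement gives $\sum_i\omega_i^2=O(1)$, the noise level of a single example.

### 4.2. Consistency with Supervised Learning

When one type of instance is rare, the weights of the other type are too noisy. We correct this with a small bias toward the type that the pilot finds more common in the pair. Let
$$v=\frac1{1+M},\qquad \varsigma=\begin{cases}+1,&S\le N,\\-1,&S>N,\end{cases}\qquad \xi_i=\omega_i-\lambda\varsigma v.\tag{4}$$
Given $m$ pairs, each with its own weights, let
$$\hat h\in\operatorname*{argmax}_{h\in\mathcal H}\ \sum_{i=1}^{2mN}\xi_i\,h(x_i).\tag{5}$$
This is one ordinary weighted classification problem.

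**Theorem 2** (From bags to instances)**.** *Suppose the problem is separable by $\mathcal H$. Fix a pilot of advantage $\gamma>0$ and a number $0<\lambda\le\gamma/3200$, independently of the $m$ pairs. With probability at least $0.95$,*
$$\operatorname{err}(\hat h)\le C\,\frac{d\log(2Nm)}{\lambda\gamma m}.$$

The pilot need not belong to $\mathcal H$ or be accurate on instances.

## 5. Classification with Soft Bags

### 5.1. Learning

The complete learner uses $2m$ pairs.

1. On the first $m$ pairs, choose $g\in\mathcal H$ to maximize the average of $\operatorname{sign}(K-K')$. Call the maximum $\hat\gamma$.
2. On the other $m$ pairs, solve (5) with this pilot and $\lambda=\max(\hat\gamma,0)/6400$.

It requires no knowledge of the sources, the threshold, the compositions or the noise level.

**Theorem 3** (Supervised rate)**.** *For every monotone problem separable by $\mathcal H$ with $\gamma^*>0$, with probability at least $0.9$,*
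$$\operatorname{err}(\hat h)\le C\,\frac{d\log(2Nm)}{(\gamma^*)^2\,m}.\tag{6}$$
*In particular, $\operatorname{err}(\hat h)\le Cd\log(2Nm)/m$ for every separable threshold problem.*

Supervised learning from $m$ instances of each source has worst-case error of order $d/m$. For threshold problems, hiding the instance labels behind one bit per bag therefore costs at most a logarithmic factor in the number of labels.

The weights also apply when the sources overlap. Define
$$\gamma_{\mathcal H}=\sup_{g\in\mathcal H}\mathbb E\operatorname{sign}(K-K'),\qquad \Gamma=\mathbb E\,\frac{2N}{1+\min(n+n',\,2N-n-n')}.$$

**Theorem 4** (Overlapping sources)**.** *Consider any monotone problem with $\gamma_{\mathcal H}>0$, and let $m\ge Cd\log(2Nm)/\gamma_{\mathcal H}^2$. With probability at least $0.9$, the same learner run with $\lambda=0$ satisfies*
$$\operatorname{err}(\hat h)\le\inf_{h\in\mathcal H}\operatorname{err}(h)+\frac{C}{\gamma_{\mathcal H}}\sqrt{\frac{\Gamma d}{m}}.$$

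For threshold problems, $\Gamma\le2N/\min(\mu,N-\mu+1)$. This is a constant when $\mu/N$ stays away from 0 and 1.

### 5.2. Optimality

**Theorem 5** (Lower bound)**.** *Let $N,D\ge1$, $0<\varepsilon\le1/8$ and $0<\gamma_0\le1$. Suppose a learner attains error at most $\varepsilon$, with probability $0.9$, on all linearly separable monotone problems in $\mathbb R^{2D+1}$ with bag size $N$ and $\gamma^*\ge\gamma_0$. Then it needs at least $cD/(\gamma_0^2\varepsilon)$ pairs. For each $1\le\mu\le N$, the bound $cD/\varepsilon$ holds already for $\mu$-threshold problems.*

The learner here may output any classifier. Thus (6) is optimal up to its logarithm at every bag size and threshold.

### 5.3. Efficient Learning

The two optimizations of Section 5.1 can be intractable. A different learner is efficient when the threshold is a moderate fraction of the bag.

A *statistical query* (SQ) algorithm [8] accesses labels only through estimates of $\mathbb E\,F(x,h^*(x))$, accurate to a tolerance $\tau\le1$, for functions $F$ with values in $[0,1]$. It may also draw unlabeled examples.

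**Theorem 6** (Efficient learning)**.** *Let $\varepsilon\le1/10$. Suppose an SQ algorithm learns $\mathcal H$ under every distribution to misclassification rate $\varepsilon\theta/8$, with probability $0.99$, using at most $Q$ queries of tolerance $\tau$ and $Q$ unlabeled examples. Then every $\mu$-threshold problem separable by $\mathcal H$, with $\theta\le\mu/N\le1/3$ and $\theta>0$ known, can be learned to error $\varepsilon$ with probability $0.9$ from*
$$\operatorname{poly}(Q,1/\tau,1/\varepsilon,1/\theta)$$
*pairs, independently of $N$. The running time is polynomial in these parameters, in $N$, and in the time needed to run the algorithm and evaluate its queries and output.*

Halfspaces over $b$-bit vectors in $\mathbb R^D$ have a distribution-free SQ algorithm whose running time and inverse tolerance are polynomial in $D$, $b$ and the inverse error [2]. Theorem 6 therefore applies to the linearly separable soft bags of [9], in this range of thresholds, with no margin assumption beyond finite precision.

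## 6. Conclusion

For equal-sized soft bags with conditionally independent instances and separable sources, one bag label replaces one instance label up to a logarithmic factor, whatever the distribution of compositions. Instance labels are not needed to construct suitable training weights, since any count-based bag classifier that ranks better than chance supplies them. We have not determined the exact logarithmic factor, or whether (6) can be attained in polynomial time for halfspaces.

## Supplementary Material

We use three standard facts [14].

- **(F1)** $\mathcal H$ induces at most $(\ell+1)^d$ labelings of $\ell$ points.
- **(F2)** Suppose a class of $[-1,1]$-valued functions has at most $\Pi$ restrictions to any $m$ points. Then the expected uniform deviation of its averages over $m$ i.i.d. points is $\lesssim\sqrt{\log(2\Pi)/m}$.
- **(F3)** For independent $x_i$ and fixed $\omega_i$, we have $\mathbb E\sup_{h\in\mathcal H}|\sum_i\omega_i(h(x_i)-\mathbb Eh(x_i))|\lesssim(d\sum_i\omega_i^2)^{1/2}$.

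### A. Proof of Theorem 1

*Statement 1.* Taking $h\equiv1$ in (2) gives $\sum_i\omega_i=0$. Taking $h=g$ gives
$$T(g)=K(N-K')\,w(K-1,K')-(N-K)K'\,w(K,K'-1).$$
For $K>K'$, this is $\phi(K,K')$ by (1). The other cases follow from the symmetry of $w$ and the antisymmetry of $\phi$.

*Statement 2.* Fix $s=a+b+1$ and let $\sigma^2=s(2N-s)/(4N)$. For $a\ge b$, write
$$j=a-b+1,\qquad W_j=N|w(a,b)|,\qquad G_j=(a+1)(N-b)/N.$$
Since $a+1\ge s/2\ge b$, we have $G_j\ge\sigma^2$. Equation (1) gives
$$G_jW_j\le1+(G_j-j)W_{j+2},$$
where $G_j-j\ge0$, with equality at the largest admissible $j$. Downward induction yields $W_j\le6/(\sigma+j)$, because
$$\frac{G_j}{\sigma+j}-\frac{G_j-j}{\sigma+j+2}=\frac{j(\sigma+j)+2G_j}{(\sigma+j)(\sigma+j+2)}\ge\frac{(\sigma+j)^2/2}{3(\sigma+j)^2}=\frac16 .$$

Every entry $w(a,b)$ used in (2) has $|s-S|\le1$, $1\le s\le2N-1$ and $|a-b|+1\ge|J|$. Hence $\sigma^2\ge\max(1,M-1)/4\ge(1+M)/12$. Each $\omega_i$ is, up to sign, a sum of $N$ such entries, and $6\sqrt{12}<21$.

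*Statement 3.* Suppose $\nu(g)\le0$. Then the number of accepted instances in a bag is stochastically non-increasing in its true count. By monotonicity, $K$ is stochastically at most $K'$. With $K''$ an independent copy of $K'$, this gives $\gamma\le\mathbb E\phi(K'',K')=0$, a contradiction.

Given the hidden labels, $(a_i,b_j)$ is independent of $(x_i,x'_j)$. Therefore
$$\mathbb E\,T(f)=\kappa\,\nu(f),\qquad\kappa=\mathbb E\sum_{i,j}w(a_i,b_j)(z_i-z'_j).\tag{7}$$
The same calculation applies to functions $f(x,z)$, with $\nu(f)=P_1f(\cdot,1)-P_0f(\cdot,0)$. Taking $f=g$ shows that $\kappa=\gamma/\nu(g)$. ∎

### B. Three Lemmas

Fix a pilot of advantage $\gamma>0$. Write $p_\zeta=P_\zeta(g=1)$, $\nu=p_1-p_0>0$, $n_1=n+n'$ and $n_0=2N-n_1$.

**Lemma 1.** *Condition on the hidden labels of one pair, so that the $2N$ variables $g_i=g(x_i)$ are independent. Let $\bar S=\mathbb ES$ and $\bar M=\min(\bar S,2N-\bar S)$. Then $\mathbb Ev^2\lesssim(1+\bar M)^{-2}$.*

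*Moreover, let $Y=\sum_ic_i(g_i-\mathbb Eg_i)$ with $|c_i|\le1$, and let $u=\sum_i|c_i|\operatorname{Var}g_i$. Then $u\le\bar M$ and $\mathbb E[Y^2v]\lesssim u/(1+\bar M)$.*

*Proof.* Since $\mathbb E\,t^S\le\exp(-\bar S(1-t))$,
$$\mathbb E(1+S)^{-2}\le2\int_0^1(1-t)\,\mathbb E\,t^S\,dt\le\min(1,2/\bar S^2).$$
The same argument applies to $2N-S$, which proves the first claim. Also $u\le\operatorname{Var}S\le\bar M$.

If $u\ge1$, then $\mathbb EY^4\le u+3u^2\le4u^2$, and Cauchy–Schwarz proves the last claim.

If $u<1$, let $Y_i$ be the summands of $Y$. Changing one $g_i$ changes $v$ by a factor of at most 2. Comparing $v$ with its value when one or two coordinates are set to zero gives
$$\mathbb E[Y_i^2v]\le4\,\mathbb EY_i^2\;\mathbb Ev,\qquad \mathbb E[|Y_iY_l|v]\le16\,\mathbb E|Y_i|\;\mathbb E|Y_l|\;\mathbb Ev\quad(i\ne l).$$
As $\sum_i\mathbb E|Y_i|=2u$, we obtain $\mathbb E[Y^2v]\le(4u+64u^2)\mathbb Ev\lesssim u/(1+\bar M)$. ∎

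Divide the instances of a pair into four *cells* $\alpha=(\zeta,s)$, according to $z_i=\zeta$ and $g_i=s$. Let $|\alpha|$ be the number of instances in a cell, and set
$$y_\alpha=2\zeta-1,\qquad r_\alpha=\frac{P_\zeta(g=s)}{\nu},\qquad T_\alpha=\sum_{i\in\alpha}\omega_i,\qquad V_\alpha=v|\alpha|.$$

**Lemma 2.** *For every cell,*

(a) $\mathbb E[y_\alpha T_\alpha]=\gamma r_\alpha$;

(b) $\mathbb E[V_\alpha\mathbf 1\{y_\alpha\varsigma=1\}]\le r_\alpha$;

(c) $\mathbb E\,T_\alpha^2\lesssim r_\alpha^2+\mathbb E\min(1,V_\alpha)$.

*Proof.* Part (a) is (7) for the indicator of the cell. We prove (b) and (c) conditionally on the hidden labels.

(b) If $\zeta=1$, the variable is at most $|\alpha|/(1+S)$. Given that a specified positive instance lies in $\alpha$, the sum $S$ dominates a $\operatorname{Bin}(n_1-1,p_1)$ variable. The conditional mean of $1/(1+S)$ is thus at most $1/(n_1p_1)$. Summing over the $n_1$ positive instances gives at most $P_1(g=s)/p_1\le r_\alpha$. If $\zeta=0$, use $2N-S$ and $1-p_0\ge\nu$ instead.

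(c) We use three properties of the instances with $g_i=s$. Their weights are constant within each bag, obey Theorem 1(2), and sum to $\pm\phi(K,K')$. Replacing $(g,z)$ by $(1-g,1-z)$ preserves $\nu$, $M$ and $|J|$, so it suffices to treat $s=1$.

Let $e_\zeta=n_\zeta p_\zeta$, so that $\bar S=e_0+e_1$. We may assume $\bar S>0$. Put $\theta_\zeta=e_\zeta/\bar S$ and $q=\min\{1,e_\zeta/(1+\bar M)\}$. Then
$$\theta_\zeta\min(1,\bar S)=\frac{e_\zeta}{\max(1,\bar S)}\le2q.\tag{8}$$

Let $R=\sum_{i\in B}(z_i-\theta_1)g_i$, and define $R'$ likewise on $B'$. Let $\omega,\omega'$ be the weights of the accepted instances in the two bags, set to zero if there are none. Then
$$T_\alpha=\theta_\zeta\,\phi(K,K')+y_\alpha(\omega R+\omega'R').\tag{9}$$
We bound three contributions to the second moment.

*The first term.* It vanishes when $S=0$. Its second moment is therefore at most $\theta_\zeta\min(1,\bar S)\le2q$.

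*The centered parts of $R$ and $R'$.* In Lemma 1, each has $u\le\theta_0e_1+\theta_1e_0\le2e_\zeta$ and $u\le\bar M$. Since $\omega^2,\omega'^2\lesssim v$, they contribute $\lesssim q$.

*The means of $R$ and $R'$.* Their sum is $\theta_0e_1-\theta_1e_0=0$. Their difference is $(n-n')\chi$, where
$$\chi=p_1\theta_0+p_0\theta_1=p_0+\theta_0\nu\le p_1.$$
For either value of $\zeta$, this gives $\chi/\nu\le r_\alpha+\theta_\zeta$. Let $\bar J=\mathbb EJ=(n-n')\nu$. By Theorem 1(2), the contribution is
$$\lesssim(r_\alpha+\theta_\zeta)^2\;\mathbb E\frac{\bar J^2}{1+M+J^2}.$$
The expectation is at most $2+2\,\mathbb E[(J-\bar J)^2v]\lesssim1$ by Lemma 1. It is also at most $\bar J^2\le\bar S^2$. By (8), the contribution is $\lesssim r_\alpha^2+q$.

It remains to compare $q$ with $\mathbb E\min(1,V_\alpha)$. Conditioning on $g_i=1$ increases the means of $M$ and $|\alpha|$ by at most one each, and $\mathbb EM\le\bar M$. Jensen's inequality gives
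$$\mathbb E\min(1,V_\alpha)\ge\mathbb E\frac{|\alpha|}{1+M+|\alpha|}
=\sum_i\Pr(i\in\alpha)\,\mathbb E\Big[\frac1{1+M+|\alpha|}\,\Big|\,i\in\alpha\Big]\ge\frac{e_\zeta}{3+\bar M+e_\zeta}\ge\frac q6 .$$
∎

**Lemma 3.** *Let $x_1,\dots,x_\ell$ be independent. Let $\mathcal E$ be a class of sets with at most $\Pi$ traces on any $2\ell$ points, and write $\pi_i(E)=\Pr(x_i\in E)$. Fix $v_i\in[0,1]$, $|c_i|\le22\sqrt{v_i}$ and $0<\eta\le1$. With probability at least $0.98$, every $E\in\mathcal E$ satisfies*
$$\sum_ic_i\big(\mathbf 1_E(x_i)-\pi_i(E)\big)\le\eta\sum_iv_i\pi_i(E)+\frac{C\log(100\Pi)}{\eta}.$$

*Proof.* For fixed reals $u_i$, let
$$Z=\sup_E\sum_i\Big[u_i\big(\mathbf 1_E(x_i)-\pi_i(E)\big)-u_i^2\big(\mathbf 1_E(x_i)+\pi_i(E)\big)\Big].$$
By Jensen's inequality, replacing $\pi_i(E)$ by $\mathbf 1_E(\tilde x_i)$, for independent copies $\tilde x_i$, can only increase $\mathbb E\exp Z$. Now exchange each $x_i$ with $\tilde x_i$ at random, and bound the supremum by a sum over traces. For $a,b\in\{0,1\}$ we have $\cosh(u(a-b))\le\exp(u^2(a+b))$. Hence $\mathbb E\exp Z\le\Pi$, and $Z\le L:=\log(100\Pi)$ with probability at least $0.99$.

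The choice $u_i=v_i/3$ gives $\sum_iv_i\mathbf 1_E(x_i)\le2\sum_iv_i\pi_i(E)+4.5L$ for all $E$. Substituting this into the inequality for $u_i=\eta c_i/(3\cdot22^2)$ proves the lemma. ∎

### C. Proofs of Theorems 2–4

**Proof of Theorem 2.** Let $\mathbf T_\alpha$, $\mathbf V_\alpha$ and $\mathbf V^\circ_\alpha$ be the sums over the $m$ pairs of $T_\alpha$, $V_\alpha$ and $V_\alpha\mathbf 1\{y_\alpha\varsigma=1\}$. Let $\beta_\alpha=\mathbb E\min(1,V_\alpha)$.

Apply Lemma 2 with the inequalities of Chebyshev and Markov. For an absolute constant $A$, each of the following fails with probability at most $1/400$:
$$y_\alpha\mathbf T_\alpha\ge m\gamma r_\alpha-A\sqrt m\,\big(r_\alpha+\sqrt{\beta_\alpha}\big),$$
$$\mathbf V_\alpha\ge m\beta_\alpha-20\sqrt{m\beta_\alpha}\ge m\beta_\alpha/2-200,\qquad \mathbf V^\circ_\alpha\le400\,mr_\alpha .$$
The bound on $\mathbf V_\alpha$ uses the sum of the variables $\min(1,V_\alpha)$, whose variance is at most $m\beta_\alpha$. All twelve events hold with probability at least $0.97$.

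We may assume $m\ge16A^2/\gamma^2$, since otherwise the claimed bound exceeds 2 for large enough $C$. By (4), the total signed weight of a cell is
$$X_\alpha:=y_\alpha\sum_{i\in\alpha}\xi_i=y_\alpha\mathbf T_\alpha+\lambda\mathbf V_\alpha-2\lambda\mathbf V^\circ_\alpha .$$
We have $800\lambda\le\gamma/4$, $A\sqrt m\le m\gamma/4$ and $\lambda m\beta_\alpha/4-A\sqrt{m\beta_\alpha}\ge-A^2/\lambda$. Therefore
$$X_\alpha-\frac\lambda2\mathbf V_\alpha\ge\frac{m\gamma r_\alpha}2-\frac C\lambda.\tag{10}$$

Now condition on the cell of every instance. All weights become fixed. The instances are independent, and those in cell $\alpha=(\zeta,s)$ have law $P_\alpha=P_\zeta(\cdot\mid g=s)$. Cells of probability zero are ignored.

Apply Lemma 3 to the sets $\{h\ne h^*\}$, $h\in\mathcal H$. Take $\eta=\lambda/2$ and $c_i=-(2z_i-1)\xi_i$, and let $v_i$ be the value of $v$ in the pair containing $x_i$. Theorem 1 gives $|c_i|\le22\sqrt{v_i}$, and (F1) gives $\log(100\Pi)\lesssim L:=d\log(2Nm)$.

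Let $E=\{\hat h\ne h^*\}$. Since $h^*(x_i)=z_i$ almost surely, the optimality of $\hat h$ implies
$$0\le\sum_i\xi_i(\hat h-h^*)(x_i)=\sum_ic_i\mathbf 1_E(x_i)\le-\sum_\alpha\Big(X_\alpha-\frac\lambda2\mathbf V_\alpha\Big)P_\alpha(E)+\frac{CL}\lambda .$$
Finally, $\sum_\alpha r_\alpha P_\alpha(E)=\operatorname{err}(\hat h)/\nu\ge\operatorname{err}(\hat h)$. With (10), this gives $m\gamma\operatorname{err}(\hat h)\lesssim L/\lambda$ with probability at least $0.95$. ∎

**Proof of Theorem 3.** We may assume $m\ge C'd\log(2Nm)/(\gamma^*)^2$ for a large constant $C'$, as otherwise (6) is trivial.

By (F1), the functions $\operatorname{sign}(K-K')$, indexed by $g\in\mathcal H$, have at most $(2Nm+1)^d$ restrictions to $m$ pairs. By (F2), with probability at least $0.95$, all their averages are within $\gamma^*/8$ of their means.

The advantage of $h^*$ is $\gamma^*$. The selected pilot therefore has advantage $\gamma\ge3\gamma^*/4$, and $\gamma/2\le\hat\gamma\le2\gamma$. Hence $\gamma/12800\le\lambda\le\gamma/3200$, and Theorem 2 applies to the remaining pairs. ∎

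**Proof of Theorem 4.** As above, the pilot has advantage $\gamma\ge3\gamma_{\mathcal H}/4$ with probability at least $0.95$. Let $\mathbf T(h)$ be the sum of (2) over the second $m$ pairs, and let $\alpha(i)$ be the cell of instance $i$. By Lemma 2(a),
$$\mathbf T(h)-\frac{m\gamma}{\nu}\,\nu(h)=\sum_\alpha(\mathbf T_\alpha-\mathbb E\mathbf T_\alpha)P_\alpha h+\sum_i\omega_i\big(h(x_i)-P_{\alpha(i)}h\big).$$
By Lemma 2(c), the expected supremum over $h$ of the absolute value of the first sum is $\lesssim\sqrt m/\nu$.

For the second sum, note that $\bar M\ge\nu\min(n_0,n_1)$. Theorem 1 and Lemma 1 then give $\mathbb E\sum_i\omega_i^2\lesssim m\Gamma/\nu$. Applying (F3) conditionally on the cells bounds the expected supremum by $C\sqrt{dm\Gamma/\nu}$.

Divide by $m\gamma/\nu$, and use $\nu\le1\le\Gamma$ and Markov's inequality. With probability at least $0.95$, the rescaled objective is uniformly within $C\sqrt{\Gamma d/m}/\gamma$ of $1-\operatorname{err}(h)$. Its maximizer satisfies the claim. ∎

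### D. Proof of Theorem 5

Fix $\mu$ and let $q=(\mu-\frac12)/N$. Exchanging the two sources and the two bags replaces $\mu$ by $N-\mu+1$, so assume $q\le1/2$. Let $\rho=4\varepsilon$ and $R=\lceil1/q\rceil$.

*Sources.* In each of $D$ orthogonal coordinate planes, place $R$ equally spaced unit vectors $x_{l,1},\dots,x_{l,R}$, called block $l$. Let a distribution $P$ give mass $\rho q/D$ to each of these points, mass $(1-\rho)q$ to the last basis vector, and the remaining mass to the origin.

A target $h$ accepts the last basis vector and exactly one point of each block. It is a halfspace, whose normal is the sum of the accepted vectors. Every target has $P(h=1)=q$. Set $P_\zeta=P(\cdot\mid h=\zeta)$.

*Compositions.* Let
$$Z_h=\frac{\sum_{i=1}^N(h(x_i)-q)}{\sqrt{Nq(1-q)}}.$$
Under $P^N$, this variable has the same law for all targets. It has mean 0, variance 1 and fourth moment at most 7, since $Nq(1-q)\ge1/4$. By Hölder's inequality, its positive and negative parts satisfy $\mathbb EZ_\pm\ge1/\sqrt{28}$. It follows that $\mathbb EZ_\pm^2\ge1/28$ and $\Pr(Z<0)\ge1/28$.

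For $0<t\le1$, let $\psi_\pm(Z)=1-t+tZ_\pm$, so that $1/28\le\mathbb E\psi_\pm^2\le1$. Draw positive and negative bags with densities $\psi_\pm(Z_h)^2/\mathbb E\psi_\pm^2$ relative to $P^N$. These densities depend only on the true count, so Definition 1 holds. Their ratio is non-decreasing in the count, so the problem is monotone. For $t=1$ it is a $\mu$-threshold problem.

For independent $Z,Z'$ under $P^N$, symmetrization gives
$$\gamma^*\ge\mathbb E\Big[\big(\psi_+(Z)^2\psi_-(Z')^2-\psi_+(Z')^2\psi_-(Z)^2\big)\mathbf 1\{Z>Z'\}\Big].$$
The integrand is nonnegative. On $\{Z>0>Z'\}$ it is at least $2t(1-t)^3Z+t^4Z^2Z'^2$. Thus $\gamma^*\ge c_0t$ for an absolute $c_0\in(0,1]$. Taking $t=\min(1,\gamma_0/c_0)$ ensures $\gamma^*\ge\gamma_0$.

*Indistinguishability.* If $h$ and $h'$ differ in one block, then $\mathbb E(Z_h-Z_{h'})^2\le4\rho/D$. Since $\psi_\pm$ is $t$-Lipschitz, the squared Hellinger distance $\int(\sqrt{f}-\sqrt{f'})^2$ between the corresponding bag densities is at most $112t^2\rho/D$. This quantity is subadditive over independent bags, and its square root bounds total variation. If $m<cD/(\gamma_0^2\varepsilon)$, the two laws of $m$ pairs are therefore within total variation $0.1$.

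*Error.* If the target accepts $x_{l,i}$, then block $l$ contributes at least
$$\frac\rho D\Big[\mathbf 1\{\hat h(x_{l,i})=0\}+\frac1{R-1}\sum_{i'\ne i}\mathbf 1\{\hat h(x_{l,i'})=1\}\Big]$$
to the error, because $q/(1-q)\ge1/(R-1)$. Fix the other blocks and average over $i$. The expected bracket is the average, over $i\ne i'$, of
$$\Pr\nolimits_i(\hat h(x_{l,i})=0)+\Pr\nolimits_{i'}(\hat h(x_{l,i})=1)\ge0.9 .$$
For some target, the total error on the blocks thus has mean at least $0.9\rho$. It never exceeds $3\rho$. It therefore exceeds $\rho/4=\varepsilon$ with probability greater than $0.2$. ∎

### E. Proof of Theorem 6

We simulate the SQ algorithm on the distribution of a random instance from a random pair. This is $\bar pP_1+(1-\bar p)P_0$ for some $\bar p\in[\theta/2,2/3]$. Unlabeled examples come from $Q$ separate pairs. With probability $0.99$, a run with valid answers returns a classifier of balanced error at most $\varepsilon/4$.

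Fix the algorithm's coins and unlabeled examples, and round every answer to a multiple of $\tau/4$ in $[0,1]$. Let $\mathcal F$ contain all functions $F(\cdot,0)$, $F(\cdot,1)$ and all output classifiers that can arise from such answers, together with their pairwise averages. Then $\log|\mathcal F|\lesssim Q\log(2/\tau)$.

*Statistics.* Set $\eta=(c\theta\varepsilon\tau^3)^2$ with $c$ small, and draw $m=\lceil C\eta^{-4}Q\log(2/\tau)\rceil$ pairs. Condition on their hidden labels. Let $p\in[\theta/2,2/3]$ be the fraction of positive instances among them, and let $P=pP_1+(1-p)P_0$.

For pair $t$, put
$$s_t=\frac{n_t-n'_t}{\sqrt N}>0,\qquad D_t(f)=\frac{\sum_{x\in B_t}f(x)-\sum_{x\in B'_t}f(x)}{\sqrt N}.$$
Let $\bar s$ be the average of the $s_t$, and let $\hat P$ be the empirical distribution of all $2mN$ instances. The learner computes
$$\ell(f)=\frac1m\sum_tD_t(f),\qquad G(f)=\operatorname{Var}_{\hat P}f-\frac1{2m}\sum_t\min\{D_t(f)^2,1/\eta\}.$$

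By Hoeffding's inequality and a union bound, with probability at least $0.99$ the following hold for all $f\in\mathcal F$. The quantities $\hat Pf$, $\hat Pf^2$ and $\ell(f)$ are within $\eta^2$ of $Pf$, $Pf^2$ and $\bar s\,\nu(f)$, respectively. The average of the clipped squares is within $\eta$ of its mean. On this event,
$$\bar s\le\eta\quad\Longrightarrow\quad\big|G(f)-p(1-p)\nu(f)^2\big|\lesssim\sqrt\eta.\tag{11}$$

To prove (11), consider the centered variables $D_t(f)-s_t\nu(f)$. Their fourth moments are at most 2, and their average variance is
$$2\big[p\operatorname{Var}_{P_1}f+(1-p)\operatorname{Var}_{P_0}f\big]=2\big[\operatorname{Var}_Pf-p(1-p)\nu(f)^2\big].$$
Clipping their squares at $1/\eta$ changes the mean by at most $2\eta$. The clipped square is $2\eta^{-1/2}$-Lipschitz and all $s_t$ are positive. Restoring the shifts therefore changes the average by at most $2\bar s/\sqrt\eta\le2\sqrt\eta$.

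*Answering queries.* We have $P_1f=Pf+(1-p)\nu(f)$ and $P_0f=Pf-p\,\nu(f)$. After guessing $p$ and $\bar p$ on a grid of step $\eta$, it suffices to estimate $\nu(f)$ within $\tau/10$. There are two cases.

If $\bar s>\eta$, guess $\bar s\in(\eta,\sqrt N]$ within a factor $1\pm\tau/100$, and divide $\ell(f)$ by the guess.

If $\bar s\le\eta$, then (11) estimates every $\nu(f)^2$ within $\delta\lesssim\sqrt\eta/\theta$. Use zero for $\nu(f)$ until a function $f_0$ appears whose estimated square is at least $(\tau/20)^2$. Guess the sign of $\nu(f_0)$, and from then on use
$$\nu(f)\,\nu(f_0)=2\,\nu\Big(\frac{f+f_0}2\Big)^2-\frac{\nu(f)^2+\nu(f_0)^2}2 .$$
The resulting error is $O(\delta/\tau^2)$, which is at most $\tau/10$ for small $c$.

Run the algorithm under both cases and all guesses, halting any run that exceeds its budget. There are $\operatorname{poly}(1/\eta,\log N)$ runs, and all use the same data. One run has valid answers. With overall probability at least $0.98$, the list of outputs thus contains some $h_0$ with $\nu(h_0)\ge1-\varepsilon/4$.

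*Selecting an output.* If some listed $h$ has $\ell(h)\ge\eta/2$, then $\bar s\ge\eta/4$. Return the maximizer of $\ell$ over the list. Its error is at most $\varepsilon/4+2\eta^2/\bar s\le\varepsilon$.

Otherwise $\ell(h_0)<\eta/2$, which forces $\bar s\le\eta$. By (11), the maximizer $h$ of $G$ over the list has $|\nu(h)|\ge1-\varepsilon/2$. Moreover,
$$p\le\frac13+\frac{\bar s}{2\sqrt N}\le0.35 .$$
Of $h$ and $1-h$, the one with error at most $\varepsilon/2$ accepts $P$-mass at most $0.4$, and the other accepts at least $0.6$. Return the one with smaller $\hat P$-mass. ∎
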